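# On the Threshold Degree of Polymorphisms of Finite Boolean PCSP Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent results on Boolean Promise Constraint Satisfaction Problems (PCSPs) assume that all polymorphisms are Polynomial Threshold Functions (PTFs) of bounded degree. We study how far this assumption can be relaxed and which algorithms it leaves room for. For Boolean templates with finitely many relations we prove two lower bounds: (1) if arbitrarily large majorities can be obtained from polymorphisms by identifying and fixing variables, then there are $2^{2^{\Omega(n)}}$ polymorphisms of arity $n$; (2) if the template is not solved by arc consistency, and has polymorphisms whose largest influence is arbitrarily small, then it has $n$-ary polymorphisms of threshold degree $\Omega(n)$. It follows that a finite Boolean template whose polymorphisms have threshold degree $o(n)$ is solved by arc consistency or is NP-hard, assuming the Rich 2-to-1 Conjecture. If the polymorphisms are unate, no conjecture is needed, and it suffices that there are $2^{2^{o(n)}}$ of them. For this we show that every unate function has a certificate of bounded size or contains a large majority or its negation.

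## 1 Introduction

A *Promise Constraint Satisfaction Problem* [AGH17] is specified by a *template*: a pair $(\mathbb A,\mathbb B)$ of similar relational structures with a homomorphism $\mathbb A\to\mathbb B$. In the decision problem $\mathsf{PCSP}(\mathbb A,\mathbb B)$ we receive a structure $\mathbb X$ and must tell the case $\mathbb X\to\mathbb A$ from the case $\mathbb X\not\to\mathbb B$. A template is *finite Boolean* if both universes are $\{0,1\}$ and there are finitely many relations. Schaefer classified the finite Boolean templates with $\mathbb A=\mathbb B$, and much work has gone into extending his theorem to promises.

The complexity of the problem is governed by the set $\mathsf{Pol}(\mathbb A,\mathbb B)$ of *polymorphisms*, that is, homomorphisms $\mathbb A^n\to\mathbb B$ [BBKO21]. This set is a *minion*: together with an $n$-ary function $f$, it contains the *minor* $f^\pi(x_1,\dots,x_m)=f(x_{\pi(1)},\dots,x_{\pi(n)})$ for every $\pi:[n]\to[m]$.

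A common way to make progress is to pick a well-understood class of Boolean functions and classify the templates whose polymorphisms all lie in it. We examine this approach for threshold functions of low degree. The degree bound turns out to be very flexible, but the tractable side of the classification is much smaller than it appears.

### 1.1 Tractability and hardness conditions

The simplest algorithm for PCSPs is arc consistency.

**Definition 1.1 (Width 1).** A Boolean function is *totally symmetric* if it takes the same value on all non-constant inputs. A template has *width 1* if it has totally symmetric polymorphisms of all arities.

Arc consistency solves exactly the templates of width 1 [BBKO21, Section 7]. Horn-SAT is the typical example. The BLP+AIP algorithm is stronger, and also solves 2-SAT, linear equations and 1-in-3 versus Not-All-Equal. It solves a template exactly when, for every $k$, some polymorphism is symmetric within each block of a partition of its coordinates into blocks of size at least $k$ [BGWŽ20].

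Hardness is usually shown with a *choice function* $C$, which selects a nonempty set $C(f)$ of coordinates in each polymorphism $f$. We call $C$ *bounded* if $\sup_f|C(f)|<\infty$.

**Theorem 1.2** (special case of [BK24, Theorem 3.1]). *Suppose that $\mathsf{Pol}(\mathbb A,\mathbb B)$ has a bounded choice function such that $\pi(C(f))\cap C(f^\pi)\ne\emptyset$ whenever $\pi$ is injective on $C(f)$. Then $\mathsf{PCSP}(\mathbb A,\mathbb B)$ is NP-hard.*

If the intersection is nonempty for all $\pi$, we obtain the older *multiple choice condition*. The hypothesis of the next theorem is the *random 2-to-1 condition*.

**Theorem 1.3** ([Mic25, Theorem 1.14], after [BGS21]). *Suppose that there are $\tau>0$ and a bounded choice function such that every polymorphism $f$ of even arity $2n$ satisfies $\Pr_\pi[\pi(C(f))\cap C(f^\pi)\neq\emptyset]\ge\tau$, where $\pi:[2n]\to[n]$ is a uniformly random 2-to-1 map. Then $\mathsf{PCSP}(\mathbb A,\mathbb B)$ is NP-hard, assuming the Rich 2-to-1 Conjecture with perfect completeness [BKM21].*

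### 1.2 Polynomial threshold polymorphisms

**Definition 1.4 (Threshold degree).** The *threshold degree* of $f:\{0,1\}^n\to\{0,1\}$ is the least degree of a real polynomial $Q$ such that $f(\bar x)=1$ exactly when $Q(\bar x)\geq0$. For a fixed template, $d(n)$ is the largest threshold degree of an $n$-ary polymorphism.

The function $d$ is nondecreasing and $d(n)\le n$. We write $\mu_p$ for the $p$-biased product measure and $\mu_p(f)$ for the mean of $f$ under it. Influences are taken under the uniform measure: $\mathbf{Inf}_i[f]=\sum_{S\ni i}\hat f(S)^2$. A function is *unate* if it is nondecreasing or nonincreasing in each variable. All monotone functions and all linear threshold functions are unate.

Banakh and Kozik [BK24] proved a dichotomy for $d(n)\le1$. Up to negation, their tractable templates have as polymorphisms the constants, conjunctions, disjunctions, thresholds at a fixed fraction of the inputs, or alternating thresholds.

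Michno [Mic25] proved a dichotomy for PTFs of bounded degree with non-negative coefficients, using BLP+AIP on the tractable side. He also proved that, under the Rich 2-to-1 Conjecture, a template with bounded $d(n)$ is NP-hard if
$$\exists\,\delta>0\ \ \forall f\in\mathsf{Pol}(\mathbb A,\mathbb B):\quad \max_i\mathbf{Inf}_i[f]\ge\delta. \tag{$\star$}$$
He expected that $(\star)$ misses some hard templates of bounded degree. He asked for a dichotomy for monotone PTFs of bounded degree (Question 5.1), and for an algorithm when no coordinate is significant (Question 5.3). Banakh and Michno [BM26] extended the conditional hardness to biased and Shapley influences and to unate polymorphisms. For monotone polymorphisms, a conditional dichotomy was obtained in [BGS21].

These papers work with finitely many relations, and we use this fact to produce new polymorphisms. The closest earlier results are those of Hellerstein [Hel01], who showed that finitely many pairs of relations cannot define the class of linear threshold functions, and of Couceiro, Lehtonen and Schölzel [CLS15], who settled the same question for the intersections of this class with clones. They exhibit functions of threshold degree at least 2 that pass any given finite set of tests. Counting arguments of a flavour similar to ours occur in the study of partial polymorphisms [LW17].

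### 1.3 Our contribution

We need two more notions. For odd $m$, let $\mathsf{MAJ}_m$ be the majority of $m$ bits.

**Definition 1.5 (Pinned minor).** A *pinned minor* of $f$ is obtained by replacing each variable of $f$ with a variable or a constant. Negating variables is not allowed.

**Definition 1.6 (Large minion).** A minion of Boolean functions is *large* if there is $c>0$ such that, for all sufficiently large $n$, its $n$-ary members shatter a set $Z\subseteq\{0,1\}^n$ with $|Z|\ge2^{cn}$. That is, every map $Z\to\{0,1\}$ extends to a member of the minion.

A large minion has at least $2^{2^{cn}}$ members of arity $n$. It also has $d(n)=\Omega(n)$, because PTFs of degree $k$ cannot shatter more than $\sum_{j\le k}\binom nj$ points.

**Theorem 1.7.** *Suppose that $(\mathbb A,\mathbb B)$ is a finite Boolean template, and that for every odd $m$, either $\mathsf{MAJ}_m$ or $1-\mathsf{MAJ}_m$ is a pinned minor of a polymorphism. Then $\mathsf{Pol}(\mathbb A,\mathbb B)$ is large.*

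Alternating thresholds, and thresholds at a fixed fraction in $(0,1)$, have all majorities as pinned minors. So these tractable cases never occur in a finite template of bounded degree, including the templates of [BK24] and [Mic25].

Our main result replaces majorities by any sequence of polymorphisms with vanishing influences. A *$K$-junta* is a function that depends on at most $K$ variables.

**Theorem 1.8.** *Suppose that $(\mathbb A,\mathbb B)$ is a finite Boolean template. Then $d(n)=\Omega(n)$, or both of the following hold.*

1. *For all $p,\varepsilon\in(0,1)$ there is $K$ such that every polymorphism is $\varepsilon$-close under $\mu_p$ to a $K$-junta.*
2. *The template satisfies $(\star)$ if and only if it does not have width 1.*

**Corollary 1.9.** *Suppose that a finite Boolean template has $d(n)=o(n)$ and does not have width 1. Then BLP+AIP does not solve it, and it satisfies the random 2-to-1 condition. In particular it is NP-hard, assuming the Rich 2-to-1 Conjecture.*

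Thus the hardness theorem of [Mic25] extends from bounded degree to degree $o(n)$. Its hypothesis $(\star)$ cannot be weakened at all unless P = NP, since every template in this range that violates it is solved by arc consistency. This answers Question 5.3 of [Mic25] when significance is measured by influence.

For unate polymorphisms we remove the conjecture and replace the degree bound by a weak counting bound. A *certificate* of $f$ is a partial assignment that determines the value of $f$. Its *size* is the number of assigned variables.

**Theorem 1.10.** *Suppose that $(\mathbb A,\mathbb B)$ is a finite Boolean template whose polymorphisms are unate, and that $\mathsf{Pol}(\mathbb A,\mathbb B)$ is not large. Then there is $K$ such that every polymorphism has a certificate of size at most $K$. Moreover, the template has width 1 or $\mathsf{PCSP}(\mathbb A,\mathbb B)$ is NP-hard. If the polymorphisms are monotone and the template does not have width 1, the multiple choice condition holds.*

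A minion is not large if $d(n)=o(n)$, or if it has $2^{2^{o(n)}}$ members of arity $n$, for instance because they have circuits of size $2^{o(n)}$. So Theorem 1.10 contains the unconditional dichotomies of [BK24] and [Mic25], and answers Question 5.1 of [Mic25]. It rests on the following Ramsey-type statement, which involves no templates.

**Theorem 1.11.** *For every odd $m$ there is $K$ such that every unate Boolean function has a certificate of size at most $K$, or has $\mathsf{MAJ}_m$ or $1-\mathsf{MAJ}_m$ as a pinned minor.*

The bounds $\Omega(n)$ and $2^{2^{\Omega(n)}}$ are optimal up to the implied constants. The example of 2-SAT shows that $o(n)$ cannot be replaced by $O(n)$ in our classifications. Linear equations modulo 2 show that Theorem 1.10 needs unateness. For templates whose polymorphisms are not all unate, our NP-hardness result remains conditional, while the lower bounds are unconditional.

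### 1.4 Organization of the paper

In Section 2 we build many polymorphisms from symmetric pinned minors and prove Theorem 1.7. Section 3 proves Theorems 1.11 and 1.10. Section 4, which does not depend on Section 3, proves Theorem 1.8 and Corollary 1.9. Section 5 lists open questions.

## 2 Large minions from symmetric pinned minors

Fix a finite Boolean template. Let $\mathcal M$ be its polymorphism minion, let $\mathcal M^\circ$ be the set of pinned minors of members of $\mathcal M$, and let $r\ge2$ bound the arities of its relations. Finiteness enters only through the following standard observation.

**Lemma 2.1.** *Suppose that on every set of at most $r$ inputs, the function $g$ agrees with some member of $\mathcal M$. Then $g\in\mathcal M$.*

*Proof.* Each requirement for being a homomorphism $\mathbb A^n\to\mathbb B$ involves at most $r$ values of $g$. ∎

Our plan is to take a threshold function whose boundary hyperplane contains exponentially many points of the cube. We choose the hyperplane so that any $r$ of these points can be given arbitrary values by a small change of the weights. Lemma 2.1 then lets us prescribe the values at all of them at once.

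### 2.1 A hyperplane that cuts out a code

**Lemma 2.2.** *Let $q=8^r$ and $s\ge1$. There are a linear form $L$ in $qs$ variables with positive integer coefficients, and an integer $b$, such that $Z=\{\bar x\in\{0,1\}^{qs}:L(\bar x)=b\}$ has the following properties.*

1. *$|Z|\ge 2^s/(qs)$.*
2. *If $Z_0\subseteq Z$ and $|Z_0|\le r$, then each $\bar z\in Z_0$ has a private coordinate: one at which $\bar z$ is 1 and all other points of $Z_0$ are 0.*

*Proof.* We use a Gilbert–Varshamov argument. Let $R=(q/2)^s$. The number of nonzero vectors $\bar\Delta\in\{1-q,\dots,q-1\}^s$ with at least $s/r$ zero entries is less than
$$2^s(2q)^{s-s/r}\le 4^sq^s8^{-s}=R.$$
A uniformly random $\bar w\in[R]^s$ is orthogonal to a given nonzero vector with probability at most $1/R$. So we can fix $\bar w$ that is orthogonal to none of these vectors.

The map $\bar a\mapsto\bar w\cdot\bar a$ takes at most $sqR$ values on $[q]^s$. Hence some value $\beta$ is taken by at least $2^s/(qs)$ words. Two distinct such words agree in fewer than $s/r$ positions. Therefore, among at most $r$ of them, each has a position where it differs from all the others.

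Introduce variables $x_{i,a}$ for $i\in[s]$ and $a\in[q]$. For an integer $\Lambda>\sum_{i,a}w_ia$, put
$$L(\bar x)=\sum_{i,a}(\Lambda^i+w_ia)\,x_{i,a},\qquad b=\beta+\sum_{i=1}^s\Lambda^i.$$
Compare digits in base $\Lambda$. We have $L(\bar x)=b$ exactly when each $i$ has a unique $a_i$ with $x_{i,a_i}=1$, and $\bar w\cdot\bar a=\beta$. Both properties follow. ∎

### 2.2 Flexible profiles

A pinned minor need not be a polymorphism. To get one, we replace the constants 0 and 1 by variables $u$ and $v$. We then have to control all four values of $(u,v)$.

**Definition 2.3 (Profile).** A *profile of length $N$* consists of four sequences $h_{uv}:\{0,\dots,N\}\to\{0,1\}$, for $u,v\in\{0,1\}$, such that
$$(u,v,y_1,\dots,y_N)\longmapsto h_{uv}\big(|\{i:y_i\ne u\}|\big)$$
belongs to $\mathcal M$. We write $h(j)$ for the quadruple of values at $j$.

The profile is *$I$-flexible* if there are positive integers $t,W,e$ with $IW\le t$ and $t+IW+re\le N$ such that

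- **(F1)** $h_{01}(t)\ne h_{01}(t+e)$, and
- **(F2)** $h(a+je)=h(a)$ for all $j\in[r]$ and all $a\in\{iW,\ t+iW,\ t-iW: i\in[I]\}$.

**Lemma 2.4.** *For every $N$ there is $N^*$ with the following property. If $\mathcal M^\circ$ contains a symmetric function of arity at least $N^*$, with value $g(j)$ on inputs of weight $j$, then there is a profile of length $N$ with $h_{01}(j)=g(j)$ for all $j\le N$.*

*Proof.* Replacing the constants by variables gives $f(u,v,\bar y)\in\mathcal M$ with $f(0,1,\bar y)=g(|\bar y|)$. Colour each set $S$ of at most $N$ indices by the four values that $f$ takes when $y_i\ne u$ exactly for $i\in S$. By Ramsey's theorem there is a set of $N$ indices inside which the colour depends only on $|S|$. Identify all other $y_i$ with $u$. ∎

**Proposition 2.5.** *Suppose that for every $I$ there is an $I$-flexible profile. Then $\mathcal M$ is large, with any constant $c<8^{-r}$.*

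*Proof.* Fix $s$ and take $L,b,Z$ from Lemma 2.2. Let $I$ be the sum of the coefficients $L_k$ of $L$, so that $0<b\le I$. Take an $I$-flexible profile with parameters $t,W,e$.

Let $\ell$ be a linear form whose coefficients $\ell_k$ are non-negative integers with sum at most $r$. In the polymorphism of Definition 2.3, identify $WL_k+e\ell_k$ of the variables $y_i$ with a new variable $x_k$, for each $k$. Identify another $t-Wb$ of them with $v$, and the rest with $u$. The inequalities in Definition 2.3 make this possible. Let $f_\ell(u,v,\bar x)\in\mathcal M$ be the resulting minor. Writing $x'_k=x_k\oplus u$, we have
$$f_\ell(u,v,\bar x)=\begin{cases}h_{uv}\big(t+W(L(\bar x')-b)+e\,\ell(\bar x')\big)&\text{if }u\ne v,\\[2pt] h_{uv}\big(WL(\bar x')+e\,\ell(\bar x')\big)&\text{if }u=v.\end{cases}$$

Call an input *special* if $u\ne v$ and $\bar x'\in Z$. On every other input the value of $f_\ell$ does not depend on $\ell$. This is clear if $u=v$ and $\bar x'=\bar0$, and in all remaining cases it follows from (F2).

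Given any $\sigma:Z\to\{0,1\}$, define
$$g_\sigma(u,v,\bar x)=\begin{cases}h_{uv}(t+e\,\sigma(\bar x'))&\text{on special inputs},\\ f_0(u,v,\bar x)&\text{otherwise}.\end{cases}$$
Consider at most $r$ inputs, and let $Z_0$ be the set of points $\bar x'$ arising from the special ones. Let $\ell$ be the sum of one private coordinate for each $\bar z\in Z_0$ with $\sigma(\bar z)=1$. Then $\ell=\sigma$ on $Z_0$, so $g_\sigma$ and $f_\ell$ agree on the chosen inputs. Lemma 2.1 gives $g_\sigma\in\mathcal M$.

By (F1), the functions $g_\sigma$ shatter $\{(0,1)\}\times Z$. This set has at least $2^s/(qs)$ points in arity $qs+2$. Dummy variables take care of the other arities. ∎

We find flexible profiles in two ways. In the first, nothing is known about three of the four sequences, and van der Waerden's theorem supplies the regularity.

*Proof of Theorem 1.7.* Fix $I$. Choose $W_0$ so that every colouring of $[W_0]$ with $2^{12I}$ colours has a monochromatic arithmetic progression with $2rI!+1$ terms. Put $t=IW_0$ and $N=2t$. By pinning variables of a large majority and applying Lemma 2.4, we get a profile of length $N$ in which $h_{01}$ is the indicator of $j>t$, or its negation.

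Colour $W\in[W_0]$ by the tuple $\big(h(iW),h(t+iW),h(t-iW)\big)_{i\in[I]}$. Take a monochromatic progression $\{W+je':|j|\le rI!\}$, and put $e=I!\,e'$. For $i\in[I]$ and $j\in[r]$, both numbers $W\pm je/i$ lie in the progression. This gives (F2), and also $t+IW+re\le t+IW_0=N$. Condition (F1) holds because $e\geq 1$. Now apply Proposition 2.5. ∎

The second way applies to any symmetric function that changes value far from both ends.

**Proposition 2.6.** *Suppose that $\liminf d(n)/n=0$. Then there is $t_0\geq 1$ such that every symmetric function in $\mathcal M^\circ$, of any arity $N$, is constant on the inputs whose weight lies in $[t_0,N-t_0]$.*

*Proof.* Suppose not. Fix $I$ and let $0<\varepsilon<1/(48I^2r)$. Since $d$ is nondecreasing, there is $t\ge2r+4I$ with $d(2t+2)\le\varepsilon t$.

By assumption, $\mathcal M^\circ$ contains symmetric functions that change value arbitrarily far from both ends. Pinning variables to 1 moves such a change to position $t$. Lemma 2.4 then gives a profile of length $2t$ with $h_{01}(t)\ne h_{01}(t+1)$. So (F1) holds with $e=1$.

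A symmetric function that changes value $k$ times has threshold degree at least $k$, by symmetrization [MP69]. Each $h_{uv}$ describes a restriction of a $(2t+2)$-ary polymorphism. Hence at most $4\varepsilon t$ positions $k$ have $h(k)\ne h(k+1)$.

Consider the integers $1\le W\le t/(2I)$. There are at least $t/(4I)$ of them, and all satisfy the inequalities of Definition 2.3. If (F2) fails for $W$, then $a+j$ is a position of change for one of the $3I$ expressions $a$ and some $0\le j<r$. Each choice of expression, $j$ and position excludes at most one $W$. So at most $12Ir\varepsilon t<t/(4I)$ values are excluded, and the profile is $I$-flexible.

By Proposition 2.5, $\mathcal M$ is large. Thus $d(n)=\Omega(n)$, a contradiction. ∎

## 3 Dichotomy for unate minions that are not large

Most of this section proves Theorem 1.11. It suffices to treat odd $m\ge3$. Fix such an $m$ and put
$$s=2^m,\qquad k_0=sm,\qquad \delta=2^{-m-1},\qquad \gamma=1/m.$$

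A monotone function is *$m$-free* if $\mathsf{MAJ}_m$ is not one of its pinned minors. This property passes to pinned minors. We identify inputs with sets of variables. A set is *winning* if the function equals 1 on it, and *blocking* if the function equals 0 on its complement. We write $f_{J\to1}$ for $f$ with the variables in $J$ pinned to 1.

We establish two operations on $m$-free functions. The first pins a bounded number of variables to 0 and makes the smallest winning set larger. The second pins a bounded number of variables to 1 and lowers the bias at which a random set is likely to win. If there were no small certificate, we could alternate them forever.

### 3.1 Small winning sets have a small cover

The next lemma uses the substitution behind the monotone Karchmer–Wigderson game [KW90].

**Lemma 3.1.** *A monotone function with $s$ pairwise disjoint winning sets and $s$ pairwise disjoint blocking sets is not $m$-free.*

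*Proof.* Choose disjoint winning sets $A_{\bar y}$ for $\bar y\in\mathsf{MAJ}_m^{-1}(1)$, and disjoint blocking sets $B_{\bar z}$ for $\bar z\in\mathsf{MAJ}_m^{-1}(0)$. Replace the variables in $A_{\bar y}\cap B_{\bar z}$ by $x_j$, for some $j$ with $y_j=1$ and $z_j=0$. Pin the other variables of $\bigcup A_{\bar y}$ to 1, and all remaining variables to 0. On input $\bar y$ the whole of $A_{\bar y}$ is 1. On input $\bar z$ the whole of $B_{\bar z}$ is 0. So the pinned minor is $\mathsf{MAJ}_m$. ∎

**Lemma 3.2.** *For every $K$ there is $\kappa(K)\geq 1$ with the following property. Suppose that $f$ is monotone and $m$-free, and has no winning set of size less than $k_0$. Then some set of at most $\kappa(K)$ variables meets all winning sets of size at most $K$.*

*Proof.* It suffices to bound the number of pairwise disjoint winning sets of each size $k\le K$, because the union of a maximal disjoint family then works. Suppose there are very many. Arrange them as the rows of an array with $k$ columns.

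By Ramsey's theorem we can keep $s^{k+1}$ rows such that, for a set $R$ of these rows and a set $\Sigma$ of columns, whether $R\times\Sigma$ wins depends only on $|R|$ and $\Sigma$. Call $\Sigma$ *good* if $R\times\Sigma$ wins when $|R|=s^{k-|\Sigma|}$. The set of all columns is good and the empty set is not. Let $\Sigma$ be a good set that is minimal under inclusion.

Suppose that $|\Sigma|\ge s$. Take a set $R$ of $s^{k-|\Sigma|+1}$ rows, and pin everything outside $R\times\Sigma$ to 0. Splitting $R$ into $s$ equal parts gives $s$ disjoint winning sets. By minimality of $\Sigma$, each remaining column is blocking. This contradicts Lemma 3.1.

Suppose that $|\Sigma|<s$. In each of the $s^{k+1}$ rows, identify the variables in the columns of $\Sigma$, and pin all other variables to 0. We obtain the function $[\,|\bar y|\ge\theta\,]$ for some $\theta\le s^k$. Since $\theta|\Sigma|\ge k_0$, we have $\theta\ge m$. Also $s^{k+1}-\theta\ge m$. Further pinning gives $\mathsf{MAJ}_m$, again a contradiction. ∎

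### 3.2 Lowering the critical probability

Sharp thresholds give threshold minors, as observed in [BGS21]. We need the following version, which also holds for small $p$.

**Lemma 3.3.** *Suppose that $f$ is monotone and $m$-free, and $0<p\le1/2$. If $\mu_{(1+\gamma)p}(f)\ge1-\delta$, then $\mu_{(1-\gamma)p}(f)>\delta$.*

*Proof.* Suppose not. Treat the variables independently: replace a variable by $y_j$ with probability $2p/m$ for each $j\in[m]$, and otherwise pin it to 0. A fixed $\bar y$ then produces an input of $f$ with bias $2p|\bar y|/m$. This bias is at most $(1-\gamma)p$ if $\mathsf{MAJ}_m(\bar y)=0$, and at least $(1+\gamma)p$ otherwise. So the pinned minor equals $\mathsf{MAJ}_m$ with probability at least $1-2^m\delta>0$. ∎

We combine this with Bourgain's sharp threshold theorem. In its statement, the total influence is written as a derivative by the Margulis–Russo formula.

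**Theorem 3.4** ([Bou99]; see [KLLM19, Theorem 1.4]). *For all $\alpha,D>0$ there are $k$ and $\eta\in(0,1)$ such that the following holds. If $f$ is monotone, $0<p\le1/2$, $\alpha\le\mu_p(f)\le1-\alpha$ and $p\cdot\frac{d}{dp}\mu_p(f)\le D$, then $\mu_p(f_{J\to1})\ge\mu_p(f)+\eta$ for some $J$ with $|J|\le k$.*

**Lemma 3.5.** *There is $B=B(m)$ with the following property. Suppose that $f$ is monotone and $m$-free, $0<(1+\gamma)p\le1/2$, and $\mu_p(f)\ge\delta/2$. Then $\mu_{(1-\gamma)p}(f_{J\to1})>\delta$ for some $J$ with $|J|\le B$.*

*Proof.* By Lemma 3.3 it suffices to reach $\mu_{(1+\gamma)p}(f_{J\to1})\ge1-\delta$. Boosting statements of this kind are known [Hat12]; we derive the one we need from Theorem 3.4.

For $\theta\in[0,1]$ let $\varphi_f(\theta)=\mu_{(1+\theta\gamma)p}(f)$. Suppose that $\varphi_f(1)<1-\delta$, and let $\theta^*$ maximize $\varphi_f(\theta)-2\theta$. Then $\theta^*\le1/2$, and
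$$\varphi_f(\theta)\le\varphi_f(\theta^*)+2(\theta-\theta^*)\qquad\text{for }\theta^*\le\theta\le1.$$
In particular $\varphi_f'(\theta^*)\le2$. So Theorem 3.4 applies at bias $(1+\theta^*\gamma)p$, with $\alpha=\delta/2$ and $D=4/\gamma$.

Let $g=f_{J\to1}$ be the function it provides. By monotonicity $\varphi_g\ge\varphi_f$ everywhere. For $\theta\in[\theta^*,\theta^*+\eta/4]$ we have
$$\varphi_g(\theta)\ge\varphi_f(\theta^*)+\eta\ge\varphi_f(\theta)+\eta/2.$$
Thus replacing $f$ by $g$ increases $\int_0^1\varphi_f$ by at least $\eta^2/8$. This can be repeated at most $8/\eta^2$ times, so $B=\lceil8k/\eta^2\rceil$ works. ∎

**Proposition 3.6.** *Every monotone $m$-free function has a certificate of size bounded in terms of $m$.*

*Proof.* Let $f$ have arity $N$, and let $p_1=(1-\gamma)/2$. The dual function $1-f(\bar1-\bar x)$ is also monotone and $m$-free, and has certificates of the same sizes. By Lemma 3.3 with $p=1/2$, one of the two functions has $\mu_{p_1}$-mean greater than $\delta$. We may assume it is $f$.

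Put $\kappa=\kappa(k_0+B)$. Choose $\ell=\ell(m)$ such that $(1-\gamma)^\ell p_1\le\delta/(2\kappa)$. We claim that $f$ has a winning set of size less than $k_0+\ell B$. Suppose it does not.

Call $p\le\min\{p_1,\delta/(2\kappa)\}$ *reachable* if some restriction $g$ of $f$ satisfies $\mu_p(g)>\delta$ and has no winning set of size less than $k_0$. Applying Lemma 3.5 $\ell$ times shows that $(1-\gamma)^\ell p_1$ is reachable.

Let $p$ be reachable, with witness $g$. By Lemma 3.2 we can pin at most $\kappa$ variables to 0 so that all remaining winning sets have more than $k_0+B$ elements. This lowers $\mu_p(g)$ by at most $\kappa p\le\delta/2$. Now Lemma 3.5 pins at most $B$ variables to 1, and shows that $(1-\gamma)p$ is reachable.

So arbitrarily small positive $p$ are reachable. But the empty set does not win for any witness $g$, and hence $\delta<\mu_p(g)\le Np$. This is a contradiction. ∎

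### 3.3 From monotone to unate functions

Pinned minors cannot negate variables. So we must find a majority that uses only increasing variables or only decreasing ones.

*Proof of Theorem 1.11.* Let $f$ be unate, and suppose that neither $\mathsf{MAJ}_m$ nor $1-\mathsf{MAJ}_m$ is a pinned minor of $f$. Split its variables into an increasing and a decreasing class, and negate the latter to get a monotone function $g$. Since $\mathsf{MAJ}_m(\bar1-\bar y)=1-\mathsf{MAJ}_m(\bar y)$, every pinned minor of $g$ in which one whole class is pinned is $m$-free.

By Proposition 3.6, it suffices to show that $g$ is $m'$-free for some $m'=m'(m)$. Otherwise $g$ has the pinned minor $[\,|\bar y|\ge\theta\,]$ of arity $N$, where $\theta=2k_0$ and $N$ is as large as we wish in terms of $m$. Split each $y_i$ into two variables according to the two classes. This gives a monotone function $G(X,Y)$ of two sets $X,Y\subseteq[N]$ such that
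$$G(X,Y)=1\ \text{ if }|X\cap Y|\ge\theta,\qquad G(X,Y)=0\ \text{ if }|X\cup Y|<\theta.$$
Fixing either argument leaves an $m$-free function.

Let $k=\kappa(\theta)+\theta$, and let $\Gamma\subseteq[N]$ have size $k$. For the function $X\mapsto G(X,\Gamma)$ on subsets of $\Gamma$, every set of size $\theta$ wins. These sets cannot all be met by $\kappa(\theta)$ elements. By Lemma 3.2, there is therefore $X_\Gamma\subseteq\Gamma$ with $|X_\Gamma|<k_0$ and $G(X_\Gamma,\Gamma)=1$.

Next, for any $X$ with $|X|<k_0$, consider the function $Y\mapsto G(X,X\cup Y)$ on subsets of $[N]\setminus X$. It has no winning set of size less than $k_0$. By Lemma 3.2, some $H(X)\subseteq[N]\setminus X$ with $|H(X)|\le\kappa(k)$ meets all its winning sets of size at most $k$.

The set $\Gamma\setminus X_\Gamma$ is such a winning set for $X=X_\Gamma$. So every $k$-element set $\Gamma$ contains a set $X$ together with an element of $H(X)$. At most $k_0\,\kappa(k)N^{k-1}$ sets have this property, which is less than $\binom Nk$ for large $N$. This is a contradiction. ∎

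### 3.4 Hardness from small certificates

The last step is the familiar argument with small fixing sets [AGH17, BG21, GS20, AHM25]. We include it to identify the tractable case.

*Proof of Theorem 1.10.* Since the minion is not large, Theorem 1.7 gives an odd $m$ such that no polymorphism has $\mathsf{MAJ}_m$ or its negation as a pinned minor. By Theorem 1.11, every polymorphism has a certificate of size at most some constant $K$. Call such certificates *small*, and call certificates *disjoint* if they assign disjoint sets of variables.

Suppose that there is no totally symmetric polymorphism of some arity $n_0$. Then no polymorphism is constant, so all certificates are nonempty.

No polymorphism $f$ has $n_0^2$ pairwise disjoint certificates for the same value. Indeed, we could then assign one of them to each ordered pair $i\ne j$ in $[n_0]$, map the variables it sets to 1 to $i$, and map those it sets to 0 to $j$. However the other variables are mapped, the resulting minor is totally symmetric.

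For each value, take a maximal family of pairwise disjoint small certificates of $f$. Let $C(f)$ be the set of all variables they assign. Then $1\le|C(f)|\le2Kn_0^2$, and $C(f)$ meets every small certificate of $f$.

Take a small certificate of $f$ inside $C(f)$. If $\pi$ is injective on $C(f)$, the image of this certificate is a small certificate of $f^\pi$, and so it meets $C(f^\pi)$. Theorem 1.2 gives NP-hardness.

If $f$ is monotone, the certificate can be shortened so that it assigns only ones or only zeros. Its image is then a certificate for every $\pi$, which gives the multiple choice condition. ∎

## 4 Influence in minions of sublinear degree

Throughout this section we fix a finite Boolean template with $\liminf d(n)/n=0$, and prove the two conclusions of Theorem 1.8. We keep the notation $\mathcal M,\mathcal M^\circ$ and the constant $t_0$ of Proposition 2.6. All constants may depend on the template. We refer to [O'D14] for Fourier analysis on product spaces.

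We first show that the members of $\mathcal M^\circ$ are uniformly stable under noise. If a stable function is also sensitive to a small change of the biases, it has a symmetric pinned minor that Proposition 2.6 forbids. We then show that a stable function without this sensitivity is close to a junta.

### 4.1 Sublinear degree implies noise stability

For bounded degree, noise stability is known [HKM14, DRST14], also under biased measures [BM26]. The average sensitivity bound in the preprint [Ope26] would cover degree $o(\sqrt n)$. To reach $o(n)$, we combine random blocks, as in Peres's argument [Per04], with an inequality of Bruck [Bru90].

**Lemma 4.1.** *For every $\varepsilon>0$ there is $D$ such that every $f\in\mathcal M^\circ$ satisfies $\sum_{|S|>D}\hat f(S)^2\le\varepsilon$ under the uniform measure.*

*Proof.* It suffices to prove this for $\pm1$-valued versions of the functions, which we use in this proof.

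We first recall Bruck's inequality. If $g=\operatorname{sign}Q$, where $Q$ has degree at most $k$ and no zero on the cube, then
$$\max_T|\hat Q(T)|\le\mathbb E|Q|=\mathbb E[gQ]\le\max_T|\hat Q(T)|\sum_{|T|\le k}|\hat g(T)|.$$
So the last sum is at least 1, and
$$\sum_{1\le|T|\le k}|\hat g(T)|\ \ge\ 1-|\hat g(\emptyset)|\ \ge\ \tfrac12\big(1-\hat g(\emptyset)^2\big).\tag{$*$}$$

Choose $n\geq 2$ with $d(2n+2)\le n/10$ and $7\cdot2^{-0.03n}\le\varepsilon$. Put $\xi=2^{-n}$ and $D_1=1$. Given $D_j$, let $\rho_j=\xi/D_j$, and choose $D_{j+1}>D_j$ with $(1-2\rho_j/n)^{D_{j+1}}\le\xi$. We show that $D=D_{2^n+1}$ works.

Let $f\in\mathcal M^\circ$. For some $j\le2^n$, the Fourier weight of $f$ on degrees in $(D_j,D_{j+1}]$ is at most $\xi$. Let $w$ be the weight on degrees above $D_{j+1}$. It suffices to show that $w\le\varepsilon$.

Choose disjoint random blocks $B_1,\dots,B_n$: independently, each variable joins each block with probability $\rho_j/n$, and otherwise joins none. Choose a uniform input $\bar z$. Let $g(\bar y)$ be the value of $f$ at $\bar z$ after flipping the blocks $B_a$ with $y_a=1$. The function $g$ arises from a $(2n+2)$-ary polymorphism by substituting $y_a$, $1-y_a$, 0 and 1. So its threshold degree is at most $n/10$.

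Let $\operatorname{odd}(S)=\{a:|S\cap B_a|\text{ is odd}\}$. Averaging over $\bar z$ removes the cross terms and gives
$$\mathbb E\,\hat g(T)^2=\sum_S\hat f(S)^2\,\Pr[\operatorname{odd}(S)=T].$$
If $|S|\le D_j$, then $\Pr[\operatorname{odd}(S)\ne\emptyset]\le\xi$. If $|S|>D_{j+1}$, then for every $T$,
$$\Pr[\operatorname{odd}(S)=T]=2^{-n}\sum_{U\subseteq[n]}(-1)^{|U\cap T|}\big(1-2\rho_j|U|/n\big)^{|S|}\le2\xi.$$
Hence $\mathbb E\,\hat g(T)^2\le3\xi$ for $T\ne\emptyset$, and $\mathbb E\,\hat g(\emptyset)^2\le1-w+2\xi w\le1-w/2$.

There are at most $2^{0.47n}$ sets $T\subseteq[n]$ of size at most $n/10$. Taking expectations in $(*)$ gives $w/4\le2^{0.47n}\sqrt{3\xi}$, and so $w\le\varepsilon$. ∎

Because $\mathcal M^\circ$ is closed under restrictions, stability transfers to other product measures.

**Lemma 4.2.** *For all $\varepsilon>0$ and $\lambda\in(0,1/2]$ there is $\eta>0$ with the following property. Suppose that the pairs of bits $(x_i,x_i')$ are independent, with $\mathbb Ex_i=\mathbb Ex_i'=p_i\in[\lambda,1-\lambda]$ and $\Pr[x_i\ne x'_i]=\eta_i\le\eta$. Then $\Pr[f(\bar x)\ne f(\bar x')]\le\varepsilon$ for every $f\in\mathcal M^\circ$.*

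*Proof.* Take $\eta\le\lambda$. The law of $(x_i,x_i')$ is determined by $p_i$ and $\eta_i$, so we may sample it as follows. With probability $p_i-\lambda$ both bits are 1. With probability $1-p_i-\lambda$ both are 0. Otherwise $x_i$ is uniform, and $x_i'$ differs from it with probability $\eta_i/(2\lambda)$.

Condition on which case occurs for each $i$. We are left with a restriction $g\in\mathcal M^\circ$ under the uniform measure. The conditional probability of disagreement is
$$2\sum_S\hat g(S)^2\Big(1-\prod_{i\in S}(1-\eta_i/\lambda)\Big)\le\frac{2D\eta}\lambda+2\sum_{|S|>D}\hat g(S)^2.$$
Choose $D$ by Lemma 4.1, and then choose $\eta$. ∎

### 4.2 Polymorphisms are close to juntas

For $f\in\mathcal M^\circ$ of arity $N$, let $F:[0,1]^N\to[0,1]$ be its multilinear extension. Thus $F(\bar p)$ is the mean of $f$ when the bits are independent with biases $\bar p$.

**Lemma 4.3.** *For all $\varepsilon>0$ and $\lambda\in(0,1/2]$ there is $\eta>0$ such that, for every $f\in\mathcal M^\circ$ and all $\bar p\le\bar q$ in $[\lambda,1-\lambda]^N$ with $\|\bar q-\bar p\|_\infty\le\eta$, we have $|F(\bar p)-F(\bar q)|\le\varepsilon$.*

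*Proof.* Take $\eta\le\lambda/2$ and put $\bar\Delta=\bar q-\bar p$. We build a random pinned minor $g$ of arity $3t_0$, treating the variables independently. The $i$-th variable is pinned to 1 with probability $p_i-\Delta_i$. It is replaced by $y_a$ with probability $\Delta_i/t_0$ for each $a\in[3t_0]$. Otherwise it is pinned to 0.

A fixed $\bar y$ of weight $j$ produces an input of $f$ with biases $\bar p+(j/t_0-1)\bar\Delta$, all in $[\lambda/2,1-\lambda/2]$. Two tuples of equal weight produce inputs with the same biases, which differ in each coordinate independently with probability at most $3\eta$. By Lemma 4.2 and a union bound over pairs of tuples, $g$ is symmetric with probability at least $1-\varepsilon$ when $\eta$ is small enough.

If $g$ is symmetric, Proposition 2.6 says that it has the same value at weights $t_0$ and $2t_0$. The expected values of $g$ on fixed tuples of these weights are $F(\bar p)$ and $F(\bar q)$. ∎

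It follows that small partial derivatives contribute little to the gradient.

**Lemma 4.4.** *For all $\varepsilon\in(0,1)$ and $\lambda\in(0,1/2]$ there is $\eta>0$ such that, for every $f\in\mathcal M^\circ$ and $\bar q\in[\lambda,1-\lambda]^N$,*
$$\sum_{i:\ |\partial_iF(\bar q)|\le\eta}\partial_iF(\bar q)^2\le\varepsilon.$$

*Proof.* We bound the contribution of each sign by $\varepsilon/2$. Let $a_i=|\partial_iF(\bar q)|$ if this derivative has the chosen sign and absolute value at most $\eta$. Let $a_i=0$ otherwise.

Expand $f$ in the Fourier basis of the product measure with biases $\bar q$. Then
$$F(\bar q+\theta\bar a)=\sum_S\hat f(S)\prod_{i\in S}\frac{\theta a_i}{\sqrt{q_i(1-q_i)}},\qquad \partial_iF(\bar q)=\frac{\hat f(\{i\})}{\sqrt{q_i(1-q_i)}}.$$
Parseval's identity gives $\|\bar a\|_2^2\le2/\lambda$. Put $\theta=\varepsilon\lambda^2/16$. Then
$$u:=\sum_i\frac{\theta^2a_i^2}{q_i(1-q_i)}\le\frac{4\theta^2}{\lambda^2}=\frac{\theta\varepsilon}4\le1.$$

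The terms with $|S|=1$ sum to $\pm\theta\|\bar a\|_2^2$. By Cauchy–Schwarz, the sum of the terms with $|S|\ge2$ has absolute value at most $(e^u-1-u)^{1/2}\le u$. Therefore
$$\theta\|\bar a\|_2^2\le|F(\bar q+\theta\bar a)-F(\bar q)|+\theta\varepsilon/4.$$
For small $\eta$, Lemma 4.3 with $\lambda/2$ in place of $\lambda$ bounds the first term by $\theta\varepsilon/4$. ∎

We now apply this at a random point $\bar q$, and finish with hypercontractivity, as in Friedgut's junta theorem [Fri98]. Let $\mathbf T_\sigma$ be the noise operator for $\mu_p$, which multiplies $\hat f(S)$ by $\sigma^{|S|}$. We use the following consequence of [O'D14, Theorem 10.18]: for all $p,\rho\in(0,1)$ there is $\gamma>0$ such that $\|\mathbf T_\rho g\|_{2+\gamma}\le\|g\|_2$ for every real function $g$ of any arity.

**Proposition 4.5.** *For all $p,\varepsilon\in(0,1)$ there is $K$ such that every $f\in\mathcal M^\circ$ has a set $J$ of at most $K$ variables with $\sum_{S\not\subseteq J}\hat f(S)^2\le6\varepsilon$ under $\mu_p$. In particular, $f$ is $12\varepsilon$-close to a Boolean function of the variables in $J$.*

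*Proof.* By Lemma 4.2 and Jensen's inequality, there is $\sigma\in(0,1)$ such that $\|f-\mathbf T_\sigma f\|_2^2\le\varepsilon$ for all $f\in\mathcal M^\circ$. Let $\mathrm D_if$ be the difference between $f$ with $x_i=1$ and $f$ with $x_i=0$. Put
$$a_i=\mathbf T_\sigma \mathrm D_if,\qquad w_i=\|\mathbf T_{\sqrt\sigma}\,\mathrm D_if\|_2^2=\frac1{p(1-p)}\sum_{S\ni i}\sigma^{|S|-1}\hat f(S)^2.$$
Since $k\sigma^{k-1}\le1/(1-\sigma)$ for all $k$, we have $\sum_iw_i\le C$, where $C=1/(p(1-p)(1-\sigma))$. Hypercontractivity with $\rho=\sqrt\sigma$ gives $\mathbb E|a_i|^{2+\gamma}\le w_i^{1+\gamma/2}$.

For each input $\bar z$ we have $a_i(\bar z)=\partial_iF(\bar q)$, where $q_j=\sigma z_j+(1-\sigma)p$. These biases lie in $[\lambda,1-\lambda]$ for $\lambda=(1-\sigma)\min\{p,1-p\}$. Take $\eta$ from Lemma 4.4 for $\varepsilon$ and this $\lambda$.

Choose $\xi>0$ with $\eta^{-\gamma}C\xi^{\gamma/2}\le\varepsilon$, and let $J=\{i:w_i>\xi\}$. Then $|J|\le C/\xi$. Splitting according to whether $|a_i(\bar z)|\le\eta$, we get
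$$\sum_{i\notin J}\mathbb E\,a_i^2\le\varepsilon+\eta^{-\gamma}\sum_{i\notin J}w_i^{1+\gamma/2}\le2\varepsilon.$$
The left side is at least $\sum_{S\not\subseteq J}\sigma^{2|S|}\hat f(S)^2$. So $\mathbf T_\sigma f$ is within $L^2$-distance $\sqrt{2\varepsilon}$ of a function of the variables in $J$. The squared distance from $f$ to that function is at most $(1+\sqrt2)^2\varepsilon\le6\varepsilon$, which proves the first claim.

Finally, let $g=\mathbb E[f\mid\bar x_J]$. Rounding $g$ gives a Boolean function that differs from $f$ with probability $\mathbb E\min\{g,1-g\}\le2\,\mathbb E[g(1-g)]=2\|f-g\|_2^2\le12\varepsilon$. ∎

### 4.3 Proof of Theorem 1.8

A function close to a junta has an influential coordinate unless it is almost constant. We show that almost constant polymorphisms force width 1. The point is that information about the uniform measure extends to every other bias.

**Proposition 4.6.** *Suppose that there are $f_1,f_2,\ldots\in\mathcal M$ with $\mu_{1/2}(f_k)\to0$, or with $\mu_{1/2}(f_k)\to1$. Then the template has width 1.*

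*Proof.* The two cases are symmetric, so assume the limit is 0. We claim that $\mu_p(f_k)\to0$ for every rational $p\in(0,1)$.

The claim implies the proposition. Fix $n$, and let $\pi$ map the variables of $f_k$ to $[n]$ uniformly and independently. For an input $\bar y$ of weight $j$ we have $\Pr[f_k^\pi(\bar y)=1]=\mu_{j/n}(f_k)$. For large $k$, a union bound gives a minor that vanishes on all non-constant inputs.

Suppose the claim fails for $p$. Choose $N$ such that $N/2$ and $pN$ are integers in $[t_0,N-t_0]$. Let $V\subseteq[0,1]^{N-1}$ be the closure of the set of vectors
$$\big(\mu_{1/N}(f),\dots,\mu_{(N-1)/N}(f)\big),\qquad f\in\mathcal M^\circ.$$
By compactness, $V$ contains a vector $\bar v$ with $v_{N/2}=0$ and $v_{pN}>0$.

We show that any positive coordinate can be raised to 1: if $\bar v\in V$ and $v_j>0$, then some $\bar v'\in V$ has $v'_j=1$, and has $v'_i=v_i$ whenever $v_i\in\{0,1\}$.

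Fix $\xi\in(0,1)$, and take $f\in\mathcal M^\circ$ whose vector is within $\zeta\le v_j/2$ of $\bar v$ in every coordinate. By Proposition 4.5, $f$ is $(\xi v_j/4)$-close under $\mu_{j/N}$ to a Boolean $K$-junta, where $K$ does not depend on $\zeta$. This junta has mean at least $v_j/4$. Averaging over the assignments on which it equals 1, we find a restriction $g$ of $f$ that pins at most $K$ variables and has $\mu_{j/N}(g)\ge1-\xi$.

The pinned assignment has probability at least $N^{-K}$ under each $\mu_{i/N}$. So $|\mu_{i/N}(g)-v_i|\le N^K\zeta$ whenever $v_i\in\{0,1\}$. Take $\zeta\le\xi N^{-K}$, let $\xi\to0$, and pass to a convergent subsequence. This gives $\bar v'$.

Raise the coordinate $pN$ first, and then raise fractional coordinates as long as any remain. We obtain $\bar v\in V\cap\{0,1\}^{N-1}$ with $v_{N/2}=0$ and $v_{pN}=1$. Take $f\in\mathcal M^\circ$ whose vector is within $2^{-N-1}$ of $\bar v$. By a union bound, some $N$-ary minor of $f$ has value $v_j$ on all inputs of weight $j$, for every $0<j<N$. This minor is symmetric, and it contradicts Proposition 2.6. ∎

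*Proof of Theorem 1.8.* If $d(n)$ is not $\Omega(n)$, the standing assumption of this section holds. The first conclusion is Proposition 4.5.

The influences of totally symmetric functions tend to 0 as the arity grows, so a template of width 1 violates $(\star)$. Conversely, suppose that the template does not have width 1. By Proposition 4.6, every polymorphism has variance at least some $\nu>0$ under the uniform measure. By Proposition 4.5, there is $K$ such that each polymorphism has a set $J$ with $|J|\le K$ and $\sum_{S\not\subseteq J}\hat f(S)^2\le\nu/2$. Then $\sum_{i\in J}\mathbf{Inf}_i[f]\ge\nu/2$, so $(\star)$ holds with $\delta=\nu/(2K)$. ∎

### 4.4 Hardness for sublinear degree

We use the influence preservation result of [Mic25] for the uniform measure.

**Proposition 4.7** ([Mic25, Proposition 1.22]). *For every $\delta>0$ there are $\gamma,\tau,n_0>0$ such that the following holds. If a Boolean function $f$ has arity $2n\ge2n_0$, with $\sum_j\mathbf{Inf}_j[f]\le\gamma n$ and $\mathbf{Inf}_i[f]\ge\delta$, then $\Pr_\pi[\mathbf{Inf}_{\pi(i)}[f^\pi]\ge\tau]\ge\tau$ for a uniformly random 2-to-1 map $\pi$.*

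*Proof of Corollary 1.9.* By Theorem 1.8, $(\star)$ holds with some $\delta$. By Proposition 4.5, for every $\tau>0$ the number of coordinates of influence at least $\tau$ is bounded over all polymorphisms. A polymorphism that is symmetric within blocks of size at least $k$ has at least $k$ coordinates of influence at least $\delta$. So $k$ is bounded, and BLP+AIP does not solve the template.

The rest follows the argument of [Mic25]. Take $\gamma,\tau,n_0$ from Proposition 4.7, with $\tau\le\delta$. Lemma 4.1 with $\varepsilon=\gamma/4$ bounds the total influence of a $2n$-ary polymorphism by $D+\gamma n/2$. After increasing $n_0$, this is at most $\gamma n$ for all $n\ge n_0$.

Let $C(f)$ consist of all coordinates if $f$ has arity less than $2n_0$, and of the coordinates of influence at least $\tau$ otherwise. This choice function is bounded. For arities below $2n_0$, the sets $\pi(C(f))$ and $C(f^\pi)$ always intersect. For larger even arities, they intersect with probability at least $\tau$ by Proposition 4.7. So the random 2-to-1 condition holds, and Theorem 1.3 applies. ∎

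## 5 Conclusions and future research

For finite Boolean templates, both complexity results of [Mic25] extend from bounded degree to degree $o(n)$. In this whole range, BLP+AIP solves nothing that arc consistency does not. A class of functions that contains all polymorphisms of a finite template with arbitrarily large majorities must have doubly exponentially many members of each large arity.

Without unateness we obtained approximation by juntas, but not exact certificates. The argument in Section 3.4 needs only small certificates. So a positive answer to the next question would remove the conjecture from Corollary 1.9.

**Question 5.1.** Suppose that a finite Boolean template has $d(n)=o(n)$. Do its polymorphisms have certificates of bounded size?

The constant $c$ in Theorem 1.7 must depend on the template. Consider the $k$-asummable functions: those for which, for every $j\le k$, no sum of $j$ true points equals a sum of $j$ false points. They are the polymorphisms of a finite template [CLS15], and they include all majorities. If they shatter $Z\subseteq\{0,1\}^n$, then the $k$-element subsets of $Z$ have distinct sums. Hence $\binom{|Z|}k\le(k+1)^n$, which forces $c\le\log_2(k+1)/k$. We do not know whether the same dependence is necessary for the degree.

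**Question 5.2.** Is there an absolute constant $c>0$ such that every finite Boolean template with majority polymorphisms of all odd arities has $d(n)\ge cn$ for large $n$?

Finally, one may keep only the counting assumption. This admits linear equations as a second source of tractability.

**Question 5.3.** Which finite Boolean templates with $2^{2^{o(n)}}$ polymorphisms of arity $n$ are tractable?
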